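\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\epsilon}
\newcommand{\hF}{\widehat{F}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Square-Root Speedup for\\ Linearly Constrained Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear inequality constraints in the lower level make the objective of a bilevel program nonsmooth. Existing first-order methods treat it as a generic Lipschitz function, and the best published dimension-free bound for $(\delta,\eps)$-Goldstein stationarity is $\tO(\delta^{-1}\eps^{-3})$ oracle calls. We give a deterministic method that uses $\tO((m+1)\,\delta^{-1/2}\eps^{-3/2})$ calls when the lower-level Hessian is Lipschitz, where $m$ is the rank of the constraints. The bound has no other dependence on the dimensions, and the method needs neither dual variables nor active-set identification. Any H\"older continuity of the Hessian already improves both exponents. For bounded $m$ the rate is optimal among deterministic methods up to logarithms. The gain is in oracle calls: the arithmetic between calls can be exponential in the number of constraints. The main ingredient is a bisection that runs over a cone of directions in place of a line.
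\end{abstract}

\section{Introduction}

We study the bilevel program
\begin{equation}\label{prob}
\min_{x\in\R^{d_x}} F(x):=f(x,y^*(x)),\qquad
y^*(x)=\argmin_{y\in S(x)} g(x,y),\qquad
S(x)=\{y\in\R^{d_y}:Ax-By-b\le 0\},
\end{equation}
where $g$ is strongly convex in $y$. Such programs arise when a model contains an optimization layer, or when a leader sets prices or capacities for a follower. Differentiating $y^*$ involves the Hessian of $g$, so there has been much interest in methods that query only values and gradients of $f$ and $g$.

Kornowski, Padmanabhan, Wang, Zhang and Sra~\cite{KPWZS} gave such methods for \eqref{prob}, with guarantees on the hyperobjective $F$ itself. Since $F$ has kinks where the active set changes, they aim for a $(\delta,\eps)$-Goldstein stationary point. They find one with $\tO(d_x\delta^{-1}\eps^{-3})$ oracle calls, or with $\tO(\delta^{-1}\eps^{-4})$ calls given the exact dual solution. Zhao, Mo, Ho, Amos and Wang~\cite{Zhao} improved the second bound to $\tO(\delta^{-1}\eps^{-3})$, assuming that the active set can be identified.

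All of these methods pass estimates of $F$ or $\nabla F$ to a randomized algorithm for general Lipschitz functions. For that class, $\delta^{-1}\eps^{-3}$ is optimal among zero-respecting algorithms~\cite{Kor}, and dimension-free rates require randomization~\cite{Jordan}. Better hypergradient estimates alone therefore cannot improve the guarantee. However, the kinks of $F$ come from constraints that the algorithm knows, so we ask:
\begin{quote}\centering
\emph{Can a first-order method use the constraints to beat the rate for general Lipschitz functions?}
\end{quote}
We show that it can replace that rate by its square root, at the price of a factor linear in $m:=\operatorname{rank}B$.

\subsection{Our contributions}

\paragraph{(1) A faster, deterministic method for linear inequality constraints.}

\begin{theorem}[Informal; cf.\ Theorem~\ref{thm:main}]
Suppose $\nabla f$ and $\nabla^2g$ are Lipschitz. A deterministic algorithm finds a $(\delta,\eps)$-stationary point of $F$ with
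\[
\tO\big((m+1)\,\delta^{-1/2}\eps^{-3/2}\big)
\]
first-order calls to $f$ and $g$. If $\nabla f$ and $\nabla^2 g$ are only $\nu$-H\"older for some $\nu\in(0,1]$, the bound is
\[
\tO\big((m+1)\,(\delta^{-1}\eps^{-3})^{\frac{1+\nu}{1+3\nu}}\big).
\]
\end{theorem}

Up to problem constants and logarithms, the first bound beats $\delta^{-1}\eps^{-3}$ whenever $m\ll\delta^{-1/2}\eps^{-3/2}$. In particular it does so for every fixed problem as $\eps\to0$. The theorem also drops the dual oracle and the full-row-rank condition of~\cite{KPWZS}, and the active-set assumption of~\cite{Zhao}.

The one hypothesis we add is regularity of $\nabla^2g$. In~\cite{KPWZS} a Lipschitz Hessian is assumed for equality constraints. It is not listed for inequality constraints, although the proof of Lemma~5.2 there bounds the Taylor remainder of $\nabla_yg$ by a quadratic, which is what a Lipschitz Hessian provides.

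\paragraph{(2) Nonsmooth nonconvex optimization from local models.}
The outer algorithm applies to any Lipschitz function whose \emph{values} can be approximated well on small balls. Neither the function nor its approximations need to be smooth or convex.

\begin{theorem}[Informal; cf.\ Theorem~\ref{thm:outer}]
Let $F$ be Lipschitz. Suppose that, for any ball of radius $r$, an oracle returns a function within $O(r^2)$ of $F$ on that ball. Then $\tO(\delta^{-1/2}\eps^{-3/2})$ calls suffice to find a $(\delta,\eps)$-stationary point deterministically.
\end{theorem}

For \eqref{prob}, we build each such model from $\tO(m+1)$ gradients (Lemma~\ref{lem:model}).

\paragraph{(3) Sharpness.}
Two short constructions complement the upper bound. For bounded $m$, no deterministic method improves on $\delta^{-1/2}\eps^{-3/2}$ when $\delta\ge\eps$ (Proposition~\ref{prop:lower}). Without regularity of $\nabla^2g$, no deterministic method has a dimension-free guarantee (Proposition~\ref{prop:hessian}).

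\subsection{Related work}

Finite-time analysis of bilevel optimization goes back to Ghadimi and Wang~\cite{GW}, and Kwon et al.~\cite{Kwon} analyzed a fully first-order method for unconstrained lower levels. With constraints, Lu and Mei~\cite{LuMei} obtain approximate KKT points, while Shen et al.~\cite{Shen} and Hong and Grigas~\cite{HG} work with penalty and barrier surrogates of $F$. Khanduri et al.~\cite{Khan} reach Goldstein stationarity through random perturbations and implicit gradients. The closest works to ours are \cite{KPWZS} and \cite{Zhao}, discussed above.

For general Lipschitz functions, the rate $\delta^{-1}\eps^{-3}$ is due to Zhang et al.~\cite{Zhang}; see also~\cite{Davis,CMO}. Davis et al.~\cite{Davis} obtain $\tO(d\,\delta^{-1}\eps^{-2})$ in dimension $d$ from exact gradients. For \emph{smooth} functions, Cutkosky, Mehta and Orabona~\cite{CMO} obtain $O(\delta^{-1/3}\eps^{-5/3})$. For bounded $m$ and $\delta\gg\eps$, our bound is smaller than this even though $F$ is nonsmooth.

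Several of our tools are classical. Alternating descent steps with updates of a short convex combination of subgradients follows Wolfe~\cite{Wolfe}, Goldstein~\cite{Gold} and~\cite{Zhang}. Kong and Lewis~\cite{KL} derandomize that scheme by bisecting along a line. Our Lemma~\ref{lem:cut} is a quantitative form of the multidirectional mean value inequality of Clarke and Ledyaev~\cite{CL}. Linearizing the lower-level optimality conditions follows Robinson~\cite{Rob}, and trust-region methods that minimize the resulting models globally appear in~\cite{MSZ,CMS}. Replacing Hessians by differences of perturbed solutions follows~\cite{Kwon,KPWZS}. What we add is the bisection over a cone, which yields the square root, and a model construction whose cost depends on $\operatorname{rank}B$ in place of the dimensions.

\section{Preliminaries}

Norms are Euclidean or operator norms, and $\B_r(x)$ is the closed ball of radius $r$ around $x$. An oracle call returns the value and gradient of $f$ or of $g$ at one point. The data $A,B,b$ and the constants below are known. Computations that do not query $f$ or $g$, such as projections onto $S(x)$, are exact and are not counted.

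\begin{definition}
For Lipschitz $F$, let $\partial_\delta F(x):=\operatorname{conv}\bigcup_{z\in\B_\delta(x)}\partial F(z)$, where $\partial F$ is the Clarke subdifferential. A point $x$ is $(\delta,\eps)$-stationary if $\dist(0,\partial_\delta F(x))\le\eps$.
\end{definition}

The set $\partial_\delta F(x)$ is convex and compact. By Lebourg's mean value theorem~\cite[Theorem~2.3.7]{Clarke},
\begin{equation}\label{eq:mvt}
F(z)-F(z')\ \ge\ \min_{\xi\in\partial_\delta F(x)}\ip{\xi}{z-z'}\qquad\text{for all }z,z'\in\B_\delta(x).
\end{equation}

\subsection{Assumptions}

\begin{assumption}\label{as:basic}
The function $f$ is $L_f$-Lipschitz. The function $g$ is $C_g$-smooth, and $g(x,\cdot)$ is $\mu$-strongly convex. Each $S(x)$ is nonempty, and $y^*$ is $L_y$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:holder}
For some $\nu\in(0,1]$ and all $z,z'\in\R^{d_x+d_y}$,
\[
\|\nabla f(z)-\nabla f(z')\|\le C_f\|z-z'\|^\nu,\qquad
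\|\nabla^2g(z)-\nabla^2g(z')\|\le S_g\|z-z'\|^\nu ,
\]
where $C_f>0$ and $S_g\ge0$.
\end{assumption}

Assumption~\ref{as:basic} is implied by the hypotheses of~\cite{KPWZS}. We write $d_h$ for the number of rows of $B$ and set
\[
\kappa:=C_g/\mu,\qquad L:=L_f(1+L_y),\qquad H:=4\,(C_f+L_fS_g/\mu)(2+L_y)^2 .
\]
Then $F$ is $L$-Lipschitz. We start from $(x_0,y_0)$ with $F(x_0)-\inf F\le\Delta$ and $\|y_0-y^*(x_0)\|\le R_0$. We assume $\eps\le L$ and $\delta\eps\le\Delta$, since otherwise $x_0$ is already $(\delta,\eps)$-stationary. Constants in $O(\cdot)$ depend only on $\nu$.

\section{Linear inequality constraints: nonsmooth nonconvex optimization with local models}\label{sec:outer}

Two lengths govern the method:
\begin{equation}\label{eq:lengths}
r_\eps:=\Big(\frac{\nu\eps}{32H}\Big)^{1/\nu},\qquad
\bar v:=r_\eps\max\Big\{1,\frac{\delta}{r_\eps}\Big\}^{\frac{1+\nu}{1+3\nu}} .
\end{equation}
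A single model resolves slopes of size $\eps$ within radius $r_\eps$. Our steps have length of order $\bar v$, which is much larger when $\delta\gg r_\eps$.

\begin{theorem}\label{thm:main}
Consider \eqref{prob} under Assumptions~\ref{as:basic} and~\ref{as:holder}, and let
\[
\Lambda:=\log\Big(2+m+\kappa+L_y+\frac L\eps+\frac{\delta+R_0}{r_\eps}+\frac{r_\eps}{\delta}\Big).
\]
Algorithm~\ref{alg:main}, run with the models of Lemma~\ref{lem:model}, is deterministic and returns a $(\delta,\eps)$-stationary point of $F$ after
\[
O\Big(\Big(1+\frac{\Delta}{\eps\bar v}\Big)\Lambda^2\Big)\text{ calls to }f
\qquad\text{and}\qquad
O\Big((m+1)\sqrt\kappa\,\Big(1+\frac{\Delta}{\eps\bar v}\Big)\Lambda^3\Big)\text{ calls to }g .
\]
Here $\frac1{\eps\bar v}=O\big(H^{\frac2{1+3\nu}}(\delta\eps^3)^{-\frac{1+\nu}{1+3\nu}}\big)$, which for $\nu=1$ is $O(\sqrt H\,\delta^{-1/2}\eps^{-3/2})$.
\end{theorem}

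In the rest of this section, $F$ is any $L$-Lipschitz function with the following oracle.

\begin{definition}
A \emph{model oracle} takes a ball $\B_r(c)$ and returns a continuous function $\hF$ on it with $|\hF-F|\le Hr^{1+\nu}$.
\end{definition}

\subsection{Main technical ideas}

Take $\nu=1$ and ignore problem constants. The usual method keeps a convex combination $q$ of nearby subgradients and tries to descend along $-\hat q$, where $\hat q=q/\|q\|$. If that fails, it finds a subgradient $p$ with $\ip{p}{\hat q}\le\eps/2$ and mixes it into $q$. Near a kink $\|p\|$ can be of order one. Once $\|q\|$ is of order $\eps$, each such update is only guaranteed to shrink it by a factor $1-\Theta(\eps^2)$.

We test all directions in the ball $W=\B_\theta(-\hat q)$ together. If none descends, we find an approximate subgradient with
\begin{equation}\label{eq:deep}
\ip{p}{\hat q}+\theta\|p\|\le\eps/2 .
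\end{equation}
This shrinks $\|q\|^2$ by a factor $1-\theta^2$, however large $\|p\|$ is.

A step of length $v$ can be tested with a model of the ball $x+vW$ alone. That ball has radius $\theta v$, so the model error is $\theta^2v^2$, while the decrease we seek is $\eps v$. We can therefore take $\theta^2\approx\eps/v$. Within one $\delta$-ball there are about $\delta/v$ descent steps and $\theta^{-2}\approx v/\eps$ updates of $q$. With $v=\sqrt{\delta\eps}$, both counts are $\sqrt{\delta/\eps}$. The method passes through $O(\Delta/(\delta\eps))$ balls, which gives the rate.

It remains to find $p$ without modeling the whole cone from $x$ to $x+vW$. Call $(a,\ell)$ \emph{$\alpha$-blocked} if
\[
F(a+\ell w)\ge F(a)-\alpha\ell\qquad\text{for all }w\in W .
\]
Suppose $(a,2\ell)$ is $\alpha$-blocked. Either $(a,\ell)$ is too, or some $a'\in a+\ell W$ has $F(a')<F(a)-\alpha\ell$. In the second case $(a',\ell)$ is $\alpha$-blocked, because $a'+\ell W\subseteq a+2\ell W$. Each halving costs two models, and the errors sum geometrically. After logarithmically many halvings, one model covers the remaining cone accurately enough to yield $p$.

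\subsection{The cone search}

Fix $W=\B_\theta(w_0)$ and let $e(\ell):=H(\theta\ell)^{1+\nu}$. The subroutine $\textsc{Probe}(a,\ell)$ obtains a model $\hF_1$ on $a+\ell W$ and a model $\hF_0$ on $\B_{\theta\ell}(a)$. It returns a minimizer $a'$ of $\hF_1$ and the number $D=\hF_1(a')-\hF_0(a)$. Thus
\begin{equation}\label{eq:probe}
F(a')-F(a)\le D+2e(\ell),\qquad \min_{w\in W}F(a+\ell w)-F(a)\ge D-2e(\ell).
\end{equation}

\begin{algorithm}[h]
\caption{\textsc{ConeSearch}$(x,W,v)$}\label{alg:cone}
\begin{algorithmic}[1]
\State $(x^+,D)\gets\textsc{Probe}(x,v)$
\If{$D\le-\eps v/8$} \Return the \emph{step} $x^+$ \EndIf
\State $a\gets x$,\quad $\ell\gets v$,\quad $\alpha\gets\eps/8+2e(v)/v$
\While{$4\ell>\min\{v,\delta\}$ \textbf{or} $H\ell^\nu>2^{-13}\eps^3/L^2$}
\State $\ell\gets\ell/2$,\quad $(a',D)\gets\textsc{Probe}(a,\ell)$
\If{$D<-\alpha\ell$} $a\gets a'$ \EndIf
\State $\alpha\gets\alpha+2e(\ell)/\ell$
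\EndWhile
\State Obtain a model $\hF$ on $\B_{4\ell}(a)$ and set $\tau\gets\eps\ell/(8L^2)$
\State Find a minimizer $(z',z,t)$ of \eqref{eq:cutprob}
\State \Return the \emph{cut} $(a,p)$, where $p=(z-z')/\t au$
\end{algorithmic}
\end{algorithm}

The last step of Algorithm~\ref{alg:cone} sets $p=(z-z')/\tau$ after solving
\begin{equation}\label{eq:cutprob}
\min\Big\{\hF(z')+\frac{\|z'-z\|^2}{2\tau}+\frac{\eps t}2\ :\ 0\le t\le\ell,\ \ z\in a+tW,\ \ \|z'-z\|\le2\ell\Big\}.
\end{equation}
The quadratic term is needed because gradients of $\hF$ can be far from $\partial F$, for instance when two kinks cancel in $F$ but not in $\hF$.

\begin{proposition}\label{prop:cone}
Suppose $\|w_0\|+\theta\le2$ and $\theta^{1+\nu}v^\nu\le r_\eps^\nu$. Then Algorithm~\ref{alg:cone} returns one of the following:
\begin{enumerate}
\item[(i)] a step $x^+$ with $\|x^+-x\|\le2v$ and $F(x^+)\le F(x)-\eps v/16$;
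\item[(ii)] a cut $(a,p)$ with $\|a-x\|\le2v$, $\|p\|\le3L$, and
\[
\dist\big(p,\partial_{\min\{v,\delta\}}F(a)\big)\le\eps/4,\qquad \ip pw\ge-\eps/2\ \text{ for all }w\in W .
\]
\end{enumerate}
\end{proposition}

\subsection{The outer loop}

Algorithm~\ref{alg:main} combines steps and cuts. When $\delta\le r_\eps$ it is a plain trust-region method. The acceleration occurs when $\delta>r_\eps$, and it relies on keeping $q$ unchanged across descent steps.

\begin{algorithm}[h]
\caption{Goldstein Stationarity from Local Models}\label{alg:main}
\begin{algorithmic}[1]
\State $x\gets x_0$
\If{$\delta\le r_\eps$}
\State Call \textsc{ConeSearch}$(x,\B_1(0),r_\eps)$ and set $x\gets x^+$, repeating until a cut $(a,p)$ is returned
\State \Return $a$
\EndIf
\State $N\gets\lceil(\delta/r_\eps)^{2\nu/(1+3\nu)}\rceil$,\quad $v\gets\delta/(3N)$,\quad $\theta\gets1/(3\sqrt N)$
\Loop\Comment{one epoch}
\State $\bar x\gets x$,\quad $w_0\gets0$
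\While{fewer than $N$ steps have been taken in this epoch}
\State Call \textsc{ConeSearch}$(x,\B_\theta(w_0),v)$
\If{it returns a step $x^+$} $x\gets x^+$
\Else\Comment{it returns a cut $(a,p)$}
\State $q\gets p$ at the first cut of the epoch; otherwise $q\gets$ the point of least norm in $[q,p]$
\If{$\|q\|\le3\eps/4$} \Return $\bar x$ \EndIf
\State $w_0\gets-q/\|q\|$
\EndIf
\EndWhile
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:outer}
Let $F$ be $L$-Lipschitz with a model oracle, and let $\Lambda_0:=\log(2+L/\eps+\delta/r_\eps+r_\eps/\delta)$. Algorithm~\ref{alg:main} returns a $(\delta,\eps)$-stationary point after $O\big((1+\Delta/(\eps\bar v))\Lambda_0^2\big)$ model calls.
\end{theorem}

Proposition~\ref{prop:cone} and Theorem~\ref{thm:outer} are proved in Appendix~\ref{app:outer}.

\section{Linear inequality constraints: constructing the model oracle}\label{sec:model}

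A natural model linearizes $f$ and $\nabla_yg$ and keeps the constraints intact. Forming it directly would require the full Hessian. However, the constraints and the linearized objective see $y$ only through $m+1$ linear functionals, so we can eliminate the other coordinates.

Fix a ball $\B_r(c)$ and set $\eta:=\frac\mu4\min\{1,Hr^\nu/(4L)\}$. The construction has four steps.
\begin{enumerate}
\item Compute $\bar y$ with $\|\bar y-y^*(c)\|\le r$, and write $\bar z=(c,\bar y)$. Let the columns of $U\in\R^{d_y\times k}$ be an orthonormal basis for the span of $\nabla_yf(\bar z)$, $\nabla_yg(\bar z)$ and the rows of $B$. Then $k\le m+2$.

\item Choose $t>0$ with $9\kappa^2\sqrt k\,S_gt^\nu\le\eta$. For each coordinate vector $\mathbf e_i\in\R^k$, compute a feasible point $E_i$ within distance $\eta/(C_g\sqrt k)$ of the solution of
\begin{equation}\label{eq:lift}
\min\{t^{-2}g(c,\bar y+tu):U^\top u=\mathbf e_i\}.
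\end{equation}

\item Let $G$ be the matrix with columns $t^{-1}\big(\nabla g(c,\bar y+tE_i)-\nabla g(\bar z)\big)$, and let $G_x,G_y$ be its $x$ and $y$ blocks. Define
\[
T(x,\pi):=U^\top\nabla_yg(\bar z)+G_x^\top(x-c)+G_y^\top U\pi,\qquad
P(x):=\{\pi\in\R^k:\bar y+U\pi\in S(x)\}.
\]

\item Let $\hat\pi(x)\in P(x)$ solve the affine variational inequality
\begin{equation}\label{eq:vi}
\ip{T(x,\hat\pi(x))}{\pi-\hat\pi(x)}\ge0\qquad\text{for all }\pi\in P(x).
\end{equation}
Return $\hF(x):=f(\bar z)+\ip{\nabla_xf(\bar z)}{x-c}+\ip{\nabla_yf(\bar z)}{U\hat\pi(x)}$.
\end{enumerate}

\begin{lemma}\label{lem:model}
Under Assumptions~\ref{as:basic} and~\ref{as:holder}, this construction is a model oracle. Given a point within distance $R$ of $y^*(c)$, it makes one call to $f$ and
\[
O\Big(\sqrt\kappa\,\log\Big(2+\frac Rr\Big)+(m+1)\sqrt\kappa\,\log\Big(2+m+\kappa+\frac L{Hr^\nu}\Big)\Big)
\]
calls to $g$. Evaluating or minimizing $\hF$ needs no further calls.
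\end{lemma}

\begin{proof}[Proof sketch; see Appendix~\ref{app:model}]
Test the optimality condition of $y^*(x)$ along the directions $E_i$. This shows that $U^\top(y^*(x)-\bar y)$ solves \eqref{eq:vi} up to a perturbation of order $r^{1+\nu}$ in the operator. The operator is strongly monotone and the feasible set is the same, so the two solutions are equally close. Their active sets need not agree.
\end{proof}

The graph of $\hat\pi$ is a union of at most $2^{d_h}$ polyhedra, one for each choice of active constraints. Each minimization in Algorithm~\ref{alg:cone} therefore splits into at most $2^{d_h}$ second-order cone programs.

\section{Lower bounds}\label{sec:lower}

The first bound adapts the chain of Carmon, Duchi, Hinder and Sidford~\cite{CDHS} to Goldstein stationarity. Its hyperobjective is smooth. Together with Theorem~\ref{thm:main}, it shows that boundedly many constraints cost at most logarithmic factors over the smooth case.

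\begin{proposition}\label{prop:lower}
There are absolute constants $c,C>0$ with the following property. Let $0<\eps\le\delta$ and $\Delta\ge C\delta\eps$. Every deterministic algorithm making at most $c\Delta\delta^{-1/2}\eps^{-3/2}$ calls fails to return a $(\delta,\eps)$-stationary point on some instance satisfying Assumptions~\ref{as:basic} and~\ref{as:holder}, with $\nu=m=\kappa=1$, $H\le C$ and $L/\eps\le(\Delta/\eps^2)^C$.
\end{proposition}

The second bound is a resisting-oracle argument in the spirit of~\cite{Jordan}. It shows that the condition on $\nabla^2g$ cannot be deleted from Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:hessian}
There is an absolute constant $\eps_0>0$ with the following property. Every deterministic algorithm making at most $d_x-2$ calls fails to return a $(1,\eps_0)$-stationary point on some instance satisfying Assumption~\ref{as:basic}, with $f$ smooth, $d_y=1$, $m=0$, and $C_f,L_f,C_g,1/\mu,L_y,\Delta\le2$.
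\end{proposition}

Both are proved in Appendix~\ref{app:lower}.

\section{Limitations and future directions}

Our method minimizes piecewise affine models globally, so it is computationally efficient only when there are few constraints. We have not tested it numerically. We do not know whether the same oracle complexity can be reached with polynomial arithmetic.

When $m$ exceeds about $\delta^{-1/2}\eps^{-3/2}$, our bound need not improve on $\delta^{-1}\eps^{-3}$. Our lower bound settles the dependence on $\delta$ and $\eps$ for deterministic methods, but it does not show that the factor $m$ must multiply that rate. Finding the joint dependence on $m$, $\delta$ and $\eps$ when $\delta\gg\eps$ remains open.

\appendix

\section{Proofs from Section~\ref{sec:outer}}\label{app:outer}

We repeatedly use that $sW+tW=(s+t)W$ for $s,t\ge0$, which holds because $W$ is convex.

\subsection{Extracting a cut}

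\begin{lemma}\label{lem:cut}
Let $W\subseteq\B_2(0)$. Suppose $(a,\ell)$ is $\eps/4$-blocked and $H\ell^\nu\le2^{-13}\eps^3/L^2$. Let $(z',z,t)$ solve \eqref{eq:cutprob}, and let $p=(z-z')/\tau$. Then $\|p\|\le3L$, $\ip pw\ge-\eps/2$ for all $w\in W$, and $\dist(p,\partial_{4\ell}F(a))\le\eps/4$.
\end{lemma}

\begin{proof}
All feasible $z'$ lie in $\B_{4\ell}(a)$. There the model error is at most
\[
\zeta:=16H\ell^{1+\nu}\le\frac{\eps^3\ell}{512L^2}=\frac{\eps^2\tau}{64}\le\frac{\eps\ell}{512}.
\]

\emph{The norm of $p$.} Comparing with the feasible point $(z,z,t)$ gives $\tau\|p\|^2/2\le L\tau\|p\|+2\zeta$. Since $2\zeta\le L^2\tau/32$, we get $\|p\|\le3L$. Hence $\|z'-z\|\le3L\tau\le\ell/2$.

\emph{The inequality on $W$.} The objective at $(a,a,0)$ is at most $F(a)+\zeta$. At a feasible point with $t=\ell$, Lipschitz continuity and blockedness show that it is at least
\[
F(z)-\frac{L^2\tau}2-\zeta+\frac{\eps\ell}2\ \ge\ F(a)+\frac{\eps\ell}4-\frac{\eps\ell}{16}-\zeta\ >\ F(a)+\zeta .
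\]
So the minimizer has $t<\ell$. For $w\in W$ and small $s>0$, the point $(z',z+sw,t+s)$ is therefore feasible. The derivative of the objective at $s=0$ is $\ip pw+\eps/2$, and it must be nonnegative.

\emph{The distance to the subdifferential.} Let $u$ be a unit vector and let $s=\eps\tau/4\le\ell$. The point $(z'-su,z,t)$ is feasible. Comparing with it and replacing $\hF$ by $F$ gives
\[
\frac{F(z')-F(z'-su)}s\le\ip pu+\frac s{2\tau}+\frac{2\zeta}s\le\ip pu+\frac\eps4 .
\]
By \eqref{eq:mvt}, $\min_{\xi\in\partial_{4\ell}F(a)}\ip{\xi-p}u\le\eps/4$. If $p\notin\partial_{4\ell}F(a)$, take $u$ pointing from $p$ to its projection onto this convex set. The minimum then equals the distance.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cone}}

The hypothesis says that $e(v)\le\nu\eps v/32$. If a step is returned, then \eqref{eq:probe} gives
\[
F(x^+)-F(x)\le-\eps v/8+\eps v/16=-\eps v/16 .
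\]
Also $x^+\in x+vW$, so (i) holds.

Otherwise we claim that $(a,\ell)$ is $\alpha$-blocked whenever the loop condition is tested. At the first test this follows from \eqref{eq:probe}. Consider a later pass just after $\ell$ is halved, so that $(a,2\ell)$ is $\alpha$-blocked.

If $D\ge-\alpha\ell$, then \eqref{eq:probe} shows that $(a,\ell)$ is $(\alpha+2e(\ell)/\ell)$-blocked.

If $D<-\alpha\ell$, then $F(a')\le F(a)-\alpha\ell+2e(\ell)$. For $w\in W$ we have $a'+\ell w\in a+2\ell W$, and so
\[
F(a'+\ell w)\ge F(a)-2\alpha\ell\ge F(a')-\alpha\ell-2e(\ell).
\]
Thus $(a',\ell)$ is $(\alpha+2e(\ell)/\ell)$-blocked, which proves the claim.

Since $1-2^{-\nu}\ge\nu/2$, at all times
\[
\alpha\le\frac\eps8+\frac{2e(v)}v\sum_{j\ge0}2^{-j\nu}\le\frac\eps8+\frac{\nu\eps}{16}\cdot\frac2\nu=\frac\eps4 .
\]
The point $a$ moves by at most $\sum_{j\ge1}2\cdot2^{-j}v=2v$ in total. At exit we have $4\ell\le\min\{v,\delta\}$, and Lemma~\ref{lem:cut} gives (ii). \qed

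\subsection{Proof of Theorem~\ref{thm:outer}}

\emph{The case $\delta\le r_\eps$.} Proposition~\ref{prop:cone} applies with $\theta=1$ and $v=r_\eps=\bar v$. At most $16\Delta/(\eps\bar v)$ steps precede the first cut. Since $W$ is the unit ball, that cut has $\|p\|\le\eps/2$. Hence $\dist(0,\partial_\delta F(a))\le3\eps/4$.

\emph{The case $\delta>r_\eps$: correctness.} Proposition~\ref{prop:cone} applies because
\[
\theta^{1+\nu}v^\nu\le\delta^\nu N^{-(1+3\nu)/2}\le r_\eps^\nu .
\]
Each search in an epoch starts within $2v(N-1)$ of $\bar x$. So every cut $(a,p)$ of that epoch satisfies
\[
\B_v(a)\subseteq\B_{(2N+1)v}(\bar x)\subseteq\B_\delta(\bar x),
\]
and $p$ is within $\eps/4$ of the convex set $\partial_\delta F(\bar x)$. The same holds for $q$, which is a convex combination of these vectors. If $\|q\|\le3\eps/4$, then $\bar x$ is $(\delta,\eps)$-stationary.

\emph{The number of searches.} Consider a cut other than the first of its epoch, and let $q$ be the vector before the update. Then $\|q\|>3\eps/4$ and \eqref{eq:deep} holds. As $\theta\le1/3$,
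\[
\ip{q-p}{\hat q}\ \ge\ \|q\|/3+\theta\|p\|\ \ge\ \theta\|q-p\| .
\]
The first inequality also gives $\|q-p\|\ge\theta\|q\|$. So the segment $[q,p]$ contains
\[
q':=q-\theta\|q\|\frac{q-p}{\|q-p\|},\qquad\text{and}\qquad
\|q'\|^2\le(1-2\theta^2+\theta^2)\|q\|^2=(1-\theta^2)\|q\|^2 .
\]
The first cut has norm at most $3L$. An epoch therefore has at most $2+18N\ln(4L/\eps)$ cuts, and it has at most $N$ steps.

Each completed epoch lowers $F$ by at least $N\eps v/16=\delta\eps/48$. So there are $O(\Delta/(\delta\eps))$ epochs. By \eqref{eq:lengths}, $N/\delta\le2/\bar v$, and the number of searches is $O(\Lambda_0\Delta/(\eps\bar v))$.

\emph{The cost of a search.} In both cases $r_\eps/6\le v\le\max\{r_\eps,\delta\}$. The loop in Algorithm~\ref{alg:cone} ends once $\ell\le\min\{v,\delta\}/4$ and $(\ell/r_\eps)^\nu\le2^{-8}\eps^2/(\nu L^2)$. This takes $O(\Lambda_0)$ halvings, each with two model calls. \qed

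\medskip
We record a consequence for later use. Every radius passed to the model oracle is within a factor $\exp(O(\Lambda_0))$ of $r_\eps$. The first center is within $O(v)$ of $x_0$, and consecutive centers are within $O(v)$ of each other.

\section{Proofs from Section~\ref{sec:model} and of the main theorem}\label{app:model}

We use the following solver. For a $C_g$-smooth convex function on a closed convex set, $j$ accelerated projected gradient steps from any point $u_0$ give a feasible point with objective error at most $2C_g\|u_0-u^*\|^2/(j+1)^2$, where $u^*$ is a minimizer~\cite[Theorem~4.4]{BT}. Under $\mu$-strong convexity, $\lceil4\sqrt\kappa\rceil$ steps therefore halve the distance to $u^*$. With restarts, distance $R$ is reduced to $r$ in $O(\sqrt\kappa\log(2+R/r))$ calls.

\subsection{Proof of Lemma~\ref{lem:model}}

\emph{Cost.} Step 1 gives the first term of the bound. Let $\Pi=I-UU^\top$, so that $\Pi\nabla_yg(\bar z)=0$. The objective in \eqref{eq:lift} is $\mu$-strongly convex and $C_g$-smooth. Its gradient along the feasible affine space is
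\begin{equation}\label{eq:tangent}
t^{-1}\,\Pi\big(\nabla_yg(c,\bar y+tu)-\nabla_yg(\bar z)\big).
\end{equation}
At the feasible unit vector $u=U\mathbf e_i$ this has norm at most $C_g$. So the solution is within distance $\kappa$ of $U\mathbf e_i$. Starting there, we compute $E_i$ with $O(\sqrt\kappa\log(\kappa C_g\sqrt k/\eta))$ calls, which gives the second term. We also get $\|E_i\|\le\kappa+2\le3\kappa$.

\emph{Properties of the matrices.} Let $E=[E_1,\dots,E_k]$. Then
\begin{equation}\label{eq:matrices}
U^\top E=I,\qquad\|\Pi G_y\|\le\eta,\qquad
\Big\|G-\nabla^2g(\bar z)\begin{pmatrix}0\\E\end{pmatrix}\Big\|\le\eta .
\end{equation}
The second bound holds because column $i$ of $\Pi G_y$ is \eqref{eq:tangent} at $u=E_i$, which has norm at most $\eta/\sqrt k$. For the third, Taylor's theorem bounds each column by $S_gt^\nu\|E_i\|^{1+\nu}\le\eta/\sqrt k$.

For $h\in\R^k$ we have $Uh=Eh-\Pi Eh$ and $\|h\|\le\|Eh\|$. Using \eqref{eq:matrices} and $\eta\le\mu/4$,
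\begin{equation}\label{eq:monotone}
\ip{G_y^\top Uh}h=\ip{G_yh}{Eh}-\ip{\Pi G_yh}{Eh}
\ge\mu\|Eh\|^2-2\eta\|h\|\|Eh\|\ge\frac\mu2\|Eh\|^2 .
\end{equation}
So $T(x,\cdot)$ is strongly monotone. Since $B=BUU^\top$, the polyhedron $P(x)$ contains
\[
\pi^*:=U^\top(y^*(x)-\bar y).
\]
Hence \eqref{eq:vi} has a unique solution $\hat\pi=\hat\pi(x)$.

\emph{Error in the lower-level solution.} Fix $x\in\B_r(c)$. Let $z=(x,y^*(x))$ and $\varrho=(2+L_y)r$, so that $\|z-\bar z\|\le\varrho$. Let $\rho$ be the remainder in the first-order expansion of $\nabla_yg(z)$ around $\bar z$. Then $\|\rho\|\le S_g\varrho^{1+\nu}$.

Because $\nabla_yg(\bar z)$ lies in the range of $U$, we have $E^\top\nabla_yg(\bar z)=U^\top\nabla_yg(\bar z)$. The two bounds in \eqref{eq:matrices} then give
\[
E^\top\nabla_yg(z)=T(x,\pi^*)+E^\top\rho+\xi,\qquad\|\xi\|\le2\eta\varrho .
\]
Let $h=\hat\pi-\pi^*$. The point $y^*(x)+Eh$ lies in $S(x)$, because $B(y^*(x)+Eh)=B(\bar y+U\hat\pi)$. Optimality of $y^*(x)$ and \eqref{eq:vi} give, respectively,
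\[
\ip{T(x,\pi^*)+E^\top\rho+\xi}h\ge0,\qquad\ip{T(x,\hat\pi)}h\le0 .
\]
Subtracting and applying \eqref{eq:monotone}, we obtain $\frac\mu2\|Eh\|^2\le(\|\rho\|+\|\xi\|)\|Eh\|$. Therefore
\[
\|h\|\le\frac2\mu\big(S_g\varrho^{1+\nu}+2\eta\varrho\big).
\]

\emph{Error in the value.} The vector $\nabla_yf(\bar z)$ lies in the range of $U$. So replacing $\hat\pi$ by $\pi^*$ in the definition of $\hF(x)$ gives the first-order expansion of $f(z)$ around $\bar z$. It follows that
\[
|F(x)-\hF(x)|\le C_f\varrho^{1+\nu}+L_f\|h\|
\le\Big(C_f+\frac{2L_fS_g}\mu\Big)\varrho^{1+\nu}+\frac{4L_f\eta\varrho}\mu .
\]
The first term is at most $Hr^{1+\nu}/2$ by the definition of $H$. So is the second, by the definition of $\eta$ and the bound $L_f\varrho\le2Lr$.

Finally, the KKT conditions of \eqref{eq:vi} express the graph of $\hat\pi$ as a finite union of projected polyhedra, so the graph is closed. The bound on $h$ shows that $\hat\pi$ is bounded on $\B_r(c)$. Hence $\hat\pi$ and $\hF$ are continuous there. \qed

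\subsection{Proof of Theorem~\ref{thm:main}}

By Theorem~\ref{thm:outer} and Lemma~\ref{lem:model}, it suffices to show that each model costs $O((m+1)\sqrt\kappa\,\Lambda)$ calls to $g$.

Start step 1 from the point $\bar y$ of the previous model, which had center $c'$ and radius $r'$. Its distance to $y^*(c)$ is at most $R=r'+L_y\|c-c'\|$. For the first model, start from $y_0$ and take $c'=x_0$ and $r'=R_0$.

By the note at the end of Appendix~\ref{app:outer}, both $R/r$ and
\[
\frac L{Hr^\nu}=\frac{32L}{\nu\eps}\Big(\frac{r_\eps}r\Big)^\nu
\]
are at most $\exp(O(\Lambda))$. This gives the stated cost. The bound on $1/(\eps\bar v)$ follows from $\bar v\ge r_\eps^{2\nu/(1+3\nu)}\delta^{(1+\nu)/(1+3\nu)}$. \qed

\section{Proofs from Section~\ref{sec:lower}}\label{app:lower}

Both constructions start at $(x_0,y_0)=(0,0)$.

\subsection{Proof of Proposition~\ref{prop:lower}}

Let $n\ge1$ and $M\ge20n$ be integers, and let $\beta=1/400$. Define $\psi(t)=\min\{|t|,\max(1-t,0),1/2\}$ and, for $z\in\R^M$,
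\[
\phi(z)=Q(z)-\frac1{n^2}\sum_{i=1}^M\int_0^{z_i}\psi(t)\,dt,\qquad
Q(z)=\frac{(z_1-1)^2}{2n}+\frac12\sum_{i<M}(z_{i+1}-z_i)^2 .
\]
This function is $5$-smooth, and $\phi(0)-\inf\phi\le\frac1{2n}+\frac M{4n^2}\le M/n^2$. It has the chain property: if $z$ is supported on the first $j$ coordinates, then $\nabla\phi(z)$ is supported on the first $j+1$.

\emph{Step 1: if $\|\nabla\phi(z)\|\le\beta n^{-3/2}$, then $|z_j|\ge1/2$ for all but at most $8n$ indices.}
Put $s_0=(z_1-1)/n$, and $s_i=z_{i+1}-z_i$ for $1\le i<M$. Then
\[
s_i=s_{i-1}-n^{-2}\psi(z_i)-\partial_i\phi(z).
\]
By Cauchy--Schwarz, any $12n$ of the numbers $|\partial_i\phi(z)|$ sum to at most $1/(100n)$. Index ranges below are truncated at $M$.

Call $i$ \emph{falling} if $z_i\le3/4$ and $s_{i-1}\le-1/(5n)$. In that case the next $12n$ slopes are at most $-0.19/n$. So $z_j\le-1/2$ and $\psi(z_j)=1/2$ for $i+7n\le j\le i+12n$, which makes $i+12n$ falling too. By induction, $z_j\le-1/2$ for all $j\ge i+7n$.

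Let $i$ be the first index with $z_i\le1/2$. The claim is immediate if there is none or if $i+n>M$. Otherwise it suffices to find a falling index in $[i,i+n]$.

If $i=1$, then $i$ is falling. If $i>1$, then $s_{i-1}<0$, and so $z_j\le0.51$ on $[i,i+n]$. Suppose some $z_j<1/4$ with $i\le j<i+n$. Then at most $n$ slopes sum to less than $-1/4$, which gives a falling index. If there is no such $j$, then $\psi(z_j)\ge1/4$ on these $n$ indices. In that case $s_{i+n-1}\le-0.24/n$, and $i+n$ is falling.

\emph{Step 2: Goldstein stationarity.}
Let $\delta_1=\beta\sqrt n/4$ and $\eps_1=\beta n^{-3/2}/4$. Suppose $x$ is $(\delta_1,\eps_1)$-stationary and its last $9n$ coordinates vanish. Take a convex combination of gradients that witnesses stationarity, and let $z$ be the same combination of the points where they are evaluated.

Since $\nabla Q$ is affine and $\psi$ is $1$-Lipschitz,
\[
\|\nabla\phi(z)\|\le\eps_1+2\delta_1/n^2\le\beta n^{-3/2}.
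\]
Step 1 gives $\|z-x\|\ge\sqrt n/2>\delta_1$, a contradiction.

\emph{Step 3: making the function Lipschitz.}
Write $Q(z)=\frac12\|Kz-n^{-1/2}\mathbf e_1\|^2$, where $K$ is lower bidiagonal. Then $\|K\|\le2$ and $\|K^{-1}\|\le\sqrt{M(n+M)}\le2M$. Replace the outer function $t^2/2$ by its tangent line for $t\ge M^2$. The new $\phi$ is $O(M^2)$-Lipschitz, and it keeps the smoothness bound, the gap bound and the chain property.

In the modified region, $\|\nabla\phi\|\ge M/2-\sqrt M/2>10\delta_1+\eps_1$. So no point whose $\delta_1$-ball meets this region is $(\delta_1,\eps_1)$-stationary. The conclusion of Step 2 therefore still holds.

\emph{Step 4: scaling and rotation.}
Take $n=\lceil\sqrt{\delta/\eps}\,\rceil$, $\sigma=\eps/\eps_1$ and
\[
M=\lfloor\beta^2\Delta/(16\eps^2n)\rfloor=\Theta(\Delta\delta^{-1/2}\eps^{-3/2}).
\]
For large enough $C$ we have $M\ge20n$. For $V\in\R^{2M\times M}$ with orthonormal columns, let
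\[
f(x,y)=\sigma^2\phi(V^\top x/\sigma),\qquad g(x,y)=y^2/2,\qquad S(x)=\{y\in\R:y\ge-1\}.
\]
The gap is at most $\sigma^2M/n^2\le\Delta$. Also $\sigma\delta_1=\eps n^2\ge\delta$, $H=80$ and $L/\eps=O(n^{3/2}M^2)$.

Treat the output as a final query, and choose column $j$ of $V$ orthogonal to the first $j$ queries. This is consistent, because the chain property makes the answer to query $j$ depend only on columns $1,\dots,j$. After at most $M-9n$ calls, the output $x$ has $V^\top x$ equal to zero in its last $9n$ coordinates. By Steps 2 and 3, $x$ is not $(\delta,\eps)$-stationary. \qed

\subsection{Proof of Proposition~\ref{prop:hessian}}

Let $\omega(s,y)=s^3y/(s^2+y^2)$, with $\omega(0,0)=0$. This function is even, homogeneous of degree two, and smooth away from the origin. So it is $C_0$-smooth for an absolute constant $C_0\ge1$. Both $\omega$ and $\nabla\omega$ vanish on the line $s=0$, and $\partial_y\omega(1,0)=1$.

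Run the algorithm on $f(x,y)=\sin y$ and $g(x,y)=y^2/2$, without constraints. Choose a unit vector $u$ orthogonal to the $x$-parts of all its queries and to its output. Define
\[
\tilde g(x,y)=\frac{y^2}2-\frac{\omega(\ip ux,y)}{2C_0}.
\]
This function is $\frac32$-smooth and $\frac12$-strongly convex in $y$. It agrees with $g$ in value and gradient at every query, so the algorithm gives the same output on $(f,\tilde g)$.

By homogeneity and evenness, the minimizer of $\tilde g(x,\cdot)$ is $\gamma\ip ux$ for an absolute constant $\gamma$. Strong convexity and $\partial_y\omega(1,0)=1$ give $0<\gamma\le1$. Thus $F(x)=\sin(\gamma\ip ux)$. On the unit ball around the output, $\ip{\nabla F}u\ge\gamma\cos1>\gamma/2$. The claim follows with $\eps_0=\gamma/2$. \qed

\end{document}
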